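# THE EXACT ERROR EXPONENT OF NOISY SEQUENTIAL SEARCH WITH UNRESTRICTED QUESTIONS AND AN UNKNOWN NUMBER OF TRIALS

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We determine how fast the probability of error can be driven to zero in a problem of sequential choice of experiments. The data are a family of densities (finite, or compact and continuous with an integrable envelope) and a prior on finitely or countably many hypotheses. An experiment attaches one density to each hypothesis, and all such experiments are available. Equivalently, a message is sent over a memoryless channel with noiseless feedback. One procedure must serve for every number of trials. For every such family and every prior, we prove that the best exponential rate is given by a max-min formula involving a single observation. The prior enters only through the number of hypotheses or, when this is infinite, the power at which the prior probabilities decrease. The formula is evaluated in several cases. For a number of trials known in advance we obtain only a lower bound on the rate.

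**1. Introduction.** The two-armed bandit of Feldman [6] has two hypotheses, two densities and two experiments. Each experiment has density $p_1$ under one hypothesis and $p_2$ under the other. Feldman proved that acting on the more probable hypothesis minimizes the expected number of mistakes, whatever the number of trials. To treat infinitely many trials he bounded the probability $P_N$ of a mistake after $N$ observations. Averaged over the prior $(\xi,1-\xi)$, his inequality (24) reads

$$P_N\le 2[\xi(1-\xi)]^{1/2}\Big(\int (p_1p_2)^{1/2}\,d\lambda\Big)^N .$$

A single procedure satisfies this for all $N$. We ask for the best rate in such a bound when there are many hypotheses and many densities, and the experiment may be chosen separately from the guess. Our conditions are the following.

(i) The $p_x$, $x\in X$, are probability densities with respect to a measure $\lambda$ on $(T,\mathfrak B)$. The set $X$ is a compact metric space, $p_x(t)$ is continuous in $x$ for each $t$, and $\int\sup_x p_x\,d\lambda<\infty$.

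(ii) There are $M$ hypotheses $H_1,H_2,\dots$, where $2\le M\le\infty$, with prior probabilities $\xi_1\ge\xi_2\ge\cdots>0$.

(iii) Every sequence $a=(a_1,a_2,\dots)$ of points of $X$ is an experiment. Under $H_j$, given the past, it yields an observation with density $p_{a_j}$.

(iv) A procedure $\pi$ chooses each experiment in the light of the earlier observations, possibly with randomization, and names a hypothesis after each trial. It is not told the number of trials.

Condition (i) holds for every finite family, and for normal densities with a common variance and means in a compact set. No symmetry or common support is assumed. In the language of communication, $j$ is the message and $a_j$ is the next channel input.

Let $P_N(\pi)$ be the probability that the hypothesis named after $N$ trials is wrong. The quantity to be found is

$$E(\xi)=\sup_\pi\ \liminf_{N\to\infty}\ -N^{-1}\log P_N(\pi). \tag{1}$$

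For a distribution $Q$ on $X$ with finite support, put

$$p_{Q,L}=\Big(\sum_xQ(x)p_x^{1/L}\Big)^L\quad(1\le L<\infty),\qquad p_{Q,\infty}=\prod_xp_x^{Q(x)} .$$

A factor with exponent zero is always read as 1. A *pattern* is a finite, possibly empty, list $s=(s_1,\dots,s_r)$ of non-negative numbers whose *remainder* $d=1-\sum s_i$ is non-negative. Define

$$h_L(s)=-\log\ \inf_{x_1,\dots,x_r,Q}\ \int p_{x_1}^{s_1}\cdots p_{x_r}^{s_r}\,p_{Q,L}^{\,d}\,d\lambda . \tag{2}$$

Informally, a pattern describes a contest among $r$ individual hypotheses and a crowd of improbable ones, and $h_L(s)$ measures what one experiment can do to settle it. When $d=0$ the index $L$ is irrelevant and is omitted. Put $g(\alpha)=h(\alpha,1-\alpha)$ and

$$\begin{aligned}
C_M&=\sup_{0<\alpha\le1/2}\ \min\big[\,g(\alpha),\ \inf\{h(s): r=M,\ d=0,\ \text{all } s_i\le\alpha\}\,\big],\\
D_L&=\sup_{0<\alpha\le1/2}\ \min\big[\,g(\alpha),\ \inf\{h_L(s): \text{all } s_i\le\alpha\}\,\big].
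\end{aligned} \tag{3}$$

The infimum of the empty set is $\infty$. When $M=\infty$, the *tail index* of the prior is

$$L(\xi)=\liminf_{j\to\infty}\frac{\log(1/\xi_j)}{\log j}\in[1,\infty]. \tag{4}$$

**THEOREM 1.1.** *Under conditions* (i)–(iv), *$E(\xi)=C_M$ if $M$ is finite, and $E(\xi)=D_{L(\xi)}$ if $M$ is infinite.*

The related results known to us are these.

(a) For $M=2$, sequential choice does not improve on the Chernoff exponent of the best single experiment (Berlekamp [2], Hayashi [8]).

(b) For the binary symmetric channel and $3\le M<\infty$, the exponent was found by Berlekamp [2]. For finitely many hypotheses and a prescribed set of experiments, upper and lower bounds are given in [11].

(c) For $N$ known and exponentially many equally likely hypotheses, the exponent is the reliability function with feedback. Zigangirov [13], D'yachkov [5] and Burnashev [3] gave lower bounds for binary-input or symmetric channels. The sphere-packing and straight-line bounds [9], [12] are upper bounds. The history is reviewed in [10].

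(d) Zong [14] has recently determined the exponent in (c) for every finite channel. For positive channels the characterization uses a game, with error bounds for its truncations, which also distinguishes individual competitors from groups of messages. This is the closest work. Its criterion differs from (1), since there the procedure may depend on $N$ and the prior is uniform and changes with $N$.

We know of no earlier formula for (1) with general densities and $M\ge3$.

Section 2 constructs procedures whose rates approach (3), and Section 3 shows that no procedure exceeds it. Section 4 evaluates the formula. In particular it shows that individuals and a crowd together can be harder to separate than either alone. Section 5 concerns a known number of trials.

**2. Attainment of the rate.** The integrals in (2) do not depend on the dominating measure. We may therefore multiply $\lambda$ by $\sup_xp_x$, and assume in Sections 2 and 3 that

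$$p_x\le1,\qquad \kappa=\lambda(T)<\infty . \tag{5}$$

PROPERTIES OF $h$. The following hold.

(6a) $h_L(s)$ is non-decreasing in $L$ and tends to $h_\infty(s)$ as $L\to\infty$. The function $e^{-h_L(s)}$ is continuous for $1\le L<\infty$, and $e^{-g}$ is continuous on $(0,1)$.

(6b) Replacing two entries by their sum does not increase $h_L$. Hence, in the definition of $D_L$, patterns with $\lceil2/\alpha\rceil$ entries suffice.

(6c) If $s'$ is obtained by cutting the remainder of $s$ into finitely many new entries, then $h(s')\le h_\infty(s)$. In particular $g\le h_\infty(\emptyset)$.

(6d) If $L<\infty$ and all $s_i\le1/L$, then $h_L(s)\ge h_L(\emptyset)$.

For (6a), the power means $p_{Q,L}$ decrease to $p_{Q,\infty}$. For finite $L$, the infimum in (2) is unchanged if $Q$ ranges over the weakly compact set of all distributions on $X$. Both continuity statements then concern minima, over compact sets, of integrals which are jointly continuous by bounded convergence.

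For (6b), adding two entries amounts to imposing $x_i=x_j$. One can continue until at most one entry is $\le\alpha/2$, and then pad with zeros. For (6c), use the new entries, divided by $d$, as the weights of $Q$. For (6d), draw $x_1,\dots,x_r$ independently from $Q$. By Jensen's inequality the mean of $p_{x_i}^{s_i}$ is at most $p_{Q,L}^{s_i}$, so the mean of the integral in (2) is at most $\int p_{Q,L}\,d\lambda$.

We shall treat two cases together.

*Case I.* $1<L\le\infty$ and $0<E<E'<D_L$. Here $M$ is arbitrary, and every pattern is called admissible.

*Case II.* $M<\infty$ and $0<E<E'<C_M$. A pattern is admissible if it has $M$ entries and no remainder.

Fix $\alpha$ for which the relevant minimum in (3) exceeds $E'$. We first replace the densities by simpler functions.

**LEMMA 2.1.** *There are a set $X'\subset X$ of $k<\infty$ points, a number $B>0$, a finite $\ell\ge1$ (with $\ell<L$ in Case I), and measurable functions $q_x\ge p_x$, $x\in X'$, each taking finitely many values in $[e^{-B},1]$, with the following properties. For some $x,x'\in X'$,*

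$$\int q_x^{\alpha}q_{x'}^{1-\alpha}\,d\lambda\le e^{-E'}. \tag{7}$$

*For each admissible pattern with entries at most $\alpha$ there are $x_i\in X'$ and a distribution $Q$ on $X'$ such that*

$$\int q_{x_1}^{s_1}\cdots q_{x_r}^{s_r}\,q_{Q,\ell}^{\,d}\,d\lambda\le e^{-E'}. \tag{8}$$

PROOF. Let $X_n$ be increasing finite sets with dense union. Take finite $\ell_n\ge1$ increasing strictly to $L$ in Case I, and take $\ell_n=1$ in Case II. At level $n$, let $q_x(t)$ be the least positive multiple of $2^{-n}$ which is at least $p_x(t)$. Let $G_n(s)$ be the minimum of the integral in (8), computed with $X_n$, $\ell_n$ and these functions.

For a fixed number of entries, $G_n$ is continuous in $s$, because the $q_x$ are bounded away from zero. It is non-increasing in $n$. For admissible $s$ its limit is the infimum in (2). This follows from bounded convergence and the continuity of the integral in (2) in the points $x_i$ and the support points of $Q$.

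Consider the admissible patterns with entries at most $\alpha$, restricted in Case I to $\lceil2/\alpha\rceil$ entries. They form a compact set, which is covered by the increasing open sets $\{G_n<e^{-E'}\}$. One of these sets therefore covers it. The argument for (6b) applies to $G_n$ and removes the restriction on the number of entries. Finally, $G_n(\alpha,1-\alpha)$ decreases to $e^{-g(\alpha)}$, so (7) also holds for large $n$. ∎

In Case I choose $0<\delta<1$ with $\ell k\delta e^B\le(E'-E)/2$. In Case II put $\delta=1/M$. In either case choose $\Lambda$ so large that

$$B^2/(4\delta\Lambda)\le(E'-E)/2 . \tag{9}$$

The procedure will keep a vector $w=(w_j)$ of positive weights for which $\|w\|=(\sum w_j^{1/\ell})^\ell$ is finite. A *leader* is an index at which $w_j$ is largest. For probability vectors $u,v$ on the hypotheses, write $I(v,u)=\sum v_j\log(v_j/u_j)$, and let $|\cdot|$ be the Euclidean norm. With $\sigma_j=(w_j/\|w\|)^{1/\ell}$, define

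$$\begin{gathered}
\Phi(w,u)=\log\|w\|-\ell I(u,\sigma)-\Lambda|u|^2,\\
F_i(w)=\max\{\Phi(w,u):u_i\le\alpha\},\qquad F(w)=\inf_iF_i(w).
\end{gathered} \tag{10}$$

The maximum is attained even if $M=\infty$, because the sets $\{u:I(u,\sigma)\le\text{const}\}$ are compact in total variation. By strict concavity it is attained at only one point. For a bounded vector $c$, with products taken coordinatewise,

$$\Phi(we^c,u)=\Phi(w,u)+u\cdot c . \tag{11}$$

**LEMMA 2.2.** *Let $i$ be a leader and let $u$ attain $F_i(w)$. Then*

(a) *$F(w)=F_i(w)$, and $e^{-\Lambda}\sum_{j\ne i}w_j\le e^{F(w)}\le\|w\|$;*

(b) *either $u_i=\alpha$, or $u_j\le\alpha$ for every $j$;*

(c) *for every bounded $c$,*

$$F(we^c)-F(w)\le\sup_v\,\big[\,v\cdot c-\ell I(v,u)-\Lambda|v-u|^2\,\big]. \tag{12}$$

PROOF. If $u_j>u_i$, interchanging these two coordinates changes $\Phi$ by $(u_j-u_i)\log(w_i/w_j)\ge0$. For any $j$, either $u_j\le\alpha$ already, or this interchange produces a vector whose $j$th coordinate is at most $\alpha$. Hence $F_j\ge F_i$.

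The upper bound in (a) is clear from (10). For the lower bound, evaluate $\Phi$ at $\sigma$ conditioned on $j\ne i$. Since $\ell\ge1$, this gives

$$F_i(w)\ge\ell\log\sum_{j\ne i}w_j^{1/\ell}-\Lambda\ge\log\sum_{j\ne i}w_j-\Lambda .$$

If $u_i<\alpha$, concavity shows that $u$ is the unique maximizer of $\Phi(w,\cdot)$ without any constraint. The interchange then rules out $u_j>u_i$. This proves (b).

For (c), let $v_i\le\alpha$ and $\Phi(w,v)>-\infty$. Put $v^\epsilon=(1-\epsilon)u+\epsilon v$. Expanding the definitions gives

$$\begin{aligned}
\Phi(w,v^\epsilon)={}&(1-\epsilon)\Phi(w,u)+\epsilon\Phi(w,v)\\
&+\ell\big[(1-\epsilon)I(u,v^\epsilon)+\epsilon I(v,v^\epsilon)\big]+\Lambda\epsilon(1-\epsilon)|v-u|^2 .
\end{aligned}$$

The left side is at most $\Phi(w,u)$. Drop the non-negative term $I(u,v^\epsilon)$, divide by $\epsilon$ and let $\epsilon\to0$. By lower semicontinuity of $I$,

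$$\Phi(w,v)\le F(w)-\ell I(v,u)-\Lambda|v-u|^2 .$$

Now use (11) and $F(we^c)\le F_i(we^c)$. ∎

For an experiment $a$ with values in $X'$, let $q_a(t)$ denote the vector $(q_{a_j}(t))_j$.

**LEMMA 2.3.** *For every $w$ there is an experiment $a$ with values in $X'$ such that*

$$\int \exp F(wq_a(t))\,d\lambda(t)\le e^{-E}\exp F(w). \tag{13}$$

PROOF. Take $i$ and $u$ from Lemma 2.2. Once $a$ is chosen we write $c_j=\log q_{a_j}(t)$, so that $-B\le c_j\le0$.

Suppose first that $u_i=\alpha$. With $x,x'$ from (7), give $x$ to the leader and $x'$ to every other hypothesis. Then $(v-u)\cdot c\le B|v-u|$, so the right side of (12) is at most

$$u\cdot c+B^2/(4\Lambda)=\log\big(q_x^\alpha q_{x'}^{1-\alpha}\big)+B^2/(4\Lambda).$$

Inequality (13) follows from (7) and (9).

Otherwise all $u_j\le\alpha$. In Case I call $j$ *heavy* if $u_j\ge\delta$, and *light* if not. In Case II call every $j$ heavy. There are at most $1/\delta$ heavy indices. Their masses $u_j$ form an admissible pattern, whose remainder $d$ is the total light mass. Give the heavy indices the points supplied by (8), and let $Q$ be the accompanying distribution.

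If $d>0$, lay the light masses end to end on $[0,d)$. Cut the same interval into consecutive pieces of lengths $dQ(x)$. Give each light index of positive mass the point $x$ whose piece contains its left endpoint. Indices of zero mass may be assigned arbitrarily. The light mass $d_x$ assigned to $x$ is at most $dQ(x)+\delta$. Put

$$\bar c=\ell\log\sum_{j\ \rm light}(u_j/d)e^{c_j/\ell}=\ell\log\sum_x(d_x/d)\,q_x^{1/\ell}\ \in[-B,0].$$

Since $e^{-B}\le q_x^{1/\ell}\le1$,

$$e^{d\bar c}\le(1+k\delta e^B/d)^{\ell d}\,q_{Q,\ell}^{\,d}\le e^{(E'-E)/2}\,q_{Q,\ell}^{\,d}. \tag{14}$$

If $d=0$, assign any light indices arbitrarily and put $\bar c=0$. The inequality between the outer members of (14) is then trivial.

Let $\tilde c_j=c_j$ for heavy $j$ and $\tilde c_j=\bar c$ for light $j$. By Jensen's inequality and the definition of $\bar c$,

$$v\cdot(c-\tilde c)-\ell I(v,u)\le\ell\log\sum_ju_je^{(c_j-\tilde c_j)/\ell}=0 .$$

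By the Schwarz inequality,

$$(v-u)\cdot\tilde c=\sum_{j\ \rm heavy}(v_j-u_j)(c_j-\bar c)\le B\delta^{-1/2}|v-u| .$$

Thus the right side of (12) is at most $u\cdot\tilde c+B^2/(4\delta\Lambda)$. With (9) and (14) this yields

$$\exp[F(wq_a)-F(w)]\le e^{E'-E}\,q_{Q,\ell}^{\,d}\prod_{j\ \rm heavy}q_{a_j}^{u_j}.$$

Integrating and using (8) gives (13). ∎

**THEOREM 2.1.** *Let $1<L\le\infty$ and $0<E<D_L$. There are $1\le\ell<L$ and $K<\infty$, depending only on the densities, $L$ and $E$, such that for every $M$ and every prior some procedure satisfies*

$$P_N(\pi)\le K\Big(\sum_j\xi_j^{1/\ell}\Big)^{\ell}e^{-NE},\qquad N=0,1,2,\dots. \tag{15}$$

*If $M<\infty$ and $0<E<C_M$, some procedure satisfies $P_N(\pi)\le K'e^{-NE}$ for all $N$, with $K'<\infty$.*

PROOF. We may suppose $\|\xi\|<\infty$. Start with $w=\xi$. At each trial use the experiment $a$ of Lemma 2.3, observe $t$, replace $w$ by $wq_a(t)$, and name a leader. The weight vector $w(N)$ after $N$ trials has only finitely many possible values, so the procedure is measurable.

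Since $q_x\ge p_x$, the weight $w_j(N)$ is at least $\xi_j$ times the likelihood of the observations under $H_j$. Let $i$ be the index named. Lemma 2.2(a) and $N$ applications of (13) give

$$P_N(\pi)\le\int\sum_{j\ne i}w_j(N)\,d\lambda^N\le e^\Lambda\int e^{F(w(N))}\,d\lambda^N\le e^\Lambda\|\xi\|e^{-NE}.$$

Cases I and II give the two assertions. ∎

By (4), $\sum\xi_j^{1/\ell}$ converges for $\ell<L(\xi)$. Also $D_1=0$, because $h_1(\emptyset)=0$. Hence $E(\xi)$ is at least the value stated in Theorem 1.1.

**3. The rate cannot be exceeded.** Throughout this section $L=L(\xi)$ if $M=\infty$. A pattern is admissible if it is of the kind occurring in the formula that applies to $\xi$.

Suppose that $E(\xi)$ exceeds the value stated in Theorem 1.1, and choose $E'<E$ strictly between the two. Some procedure then has

$$R^*=\sum_{N\ge0}e^{NE}P_N(\pi)<\infty . \tag{16}$$

We shall derive a contradiction by studying the risk function for this loss. For a finite non-negative vector $w$ with at most $M$ coordinates, put

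$$R(w)=\inf_\pi\sum_{N\ge0}e^{NE}\int\Big[\sum_jw_jW_j-\max_jw_jW_j\Big]\,d\lambda^N ,$$

where $W_j$ is the likelihood under $H_j$ of the observations so far taken. Randomization cannot lower this infimum, since one may condition on its outcome.

PROPERTIES OF $R$. The following hold.

(17a) $R$ is symmetric, homogeneous of degree one, and non-decreasing in each coordinate. Zero coordinates may be deleted.

(17b) $R(w)$ is at least the second largest coordinate of $w$.

(17c) $R(\xi_1,\dots,\xi_m)\le R^*$ for every finite $m\le M$. Hence $R$ is finite.

(17d) For every $n\ge1$, $R(w)\ge e^{nE}\inf_\pi\int R(wW)\,d\lambda^n$, where $W$ is the vector of likelihoods after $n$ trials.

The bracket in the definition of $R$ is the sum of all the terms $w_jW_j$ but the largest, and is the loss incurred by the best guess. This gives (17a) and (17c), and the term $N=0$ gives (17b). By (17a), $R$ is continuous on the vectors with any given support, and so is measurable. To get (17d), discard the terms with $N<n$ and regard the rest of the procedure as a new procedure starting from $wW$.

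**LEMMA 3.1.** *At least one of the following is true.*

(a) *There is an $\alpha\in(0,\frac12]$ with $g\le E'$ on $(0,\alpha]$, and an admissible pattern $s$ with entries at most $\alpha$ and $h_L(s)\le E'$. Its remainder is zero unless $M=\infty$ and $L<\infty$.*

(b) *$M=\infty$, $L<\infty$ and $h_L(\emptyset)\le E'$.*

PROOF. If $g\le E'$ on $(0,\frac12]$, take $\alpha=\frac12$ and $s=(\frac12,\frac12)$. Otherwise let $\alpha$ be the infimum of the points where $g>E'$.

If $\alpha>0$, continuity gives $g(\alpha)=E'$. As the value (3) is less than $E'$, some admissible pattern with entries at most $\alpha$ has $h_L(s)<E'$. When $L=\infty$, property (6c) lets us remove its remainder. This gives (a).

If $\alpha=0$, the same reasoning gives admissible patterns with $h_L(s)<E'$ and arbitrarily small entries. This forces $M=\infty$. By (6a) and (6d), $h_\ell(\emptyset)<E'$ for every finite $\ell\le L$. If $L$ were infinite, (6a) and (6c) would give $g\le E'$ everywhere, which we have excluded. So (b) holds. ∎

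The next lemma shows that a large lead of one hypothesis over all the others still leaves a substantial risk.

**LEMMA 3.2.** *Suppose $g\le E'$ on $(0,\alpha]$, where $0<\alpha\le\frac12$. There is a $c>0$ such that*

$$R(w)\ge c\prod_jw_j^{u_j} \tag{18}$$

*for every positive $w$ and every probability vector $u$ of the same length with all $u_j\le\alpha$.*

PROOF. Put $f(y)=\log R(e^y,1)$. By (17a)–(17c), $f$ is finite, continuous and non-decreasing, and $f(y)\ge\min(y,0)$.

For $x,x'\in X$ write $z=\log(p_x/p_{x'})$. For $0\le b\le\alpha$ let

$$J_\eta(x,x',b)=\int_{\{p_xp_{x'}>0\}}\exp(bz-2\eta z^2)\,p_{x'}\,d\lambda .$$

By Fatou's lemma, $J_\eta$ is lower semicontinuous on the compact set $X^2\times[0,\alpha]$. It increases to $J_0$ as $\eta\downarrow0$. We have $J_0\ge e^{-E'}$ for $b>0$ by hypothesis, and for $b=0$ by bounded convergence. By compactness we can fix $\eta>0$ with $\min J_\eta>e^{-E}$.

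For $0<\epsilon\le\eta$ put

$$\varphi(y)=\alpha y-\epsilon y^2-\eta[\min(y,0)]^2 .$$

The function $f-\varphi$ tends to $\infty$ at both ends of the line, so it has a minimum at some $y_0$. We claim that $y_0<0$.

Suppose $y_0\ge0$, and put $b=\varphi'(y_0)\le\alpha$. Then $b\ge0$, since otherwise $f-\varphi$ would be smaller just to the left of $y_0$. As $\varphi'$ has Lipschitz constant at most $4\eta$,

$$f(y_0+z)-f(y_0)\ge\varphi(y_0+z)-\varphi(y_0)\ge bz-2\eta z^2$$

for all real $z$. Property (17d) with $n=1$, together with homogeneity, gives

$$e^{f(y_0)}\ge e^E\inf_{x,x'}\int_{\{p_xp_{x'}>0\}}e^{f(y_0+z)}\,p_{x'}\,d\lambda\ge e^{f(y_0)}e^E\min J_\eta>e^{f(y_0)} .$$

This is impossible, and the claim follows.

The minimum of $f-\varphi$ is therefore at least $y_0+\eta y_0^2\ge-1/(4\eta)$. Letting $\epsilon\to0$, we find $f(y)\ge\alpha y-1/(4\eta)$ for $y\ge0$. Let $w'\ge w''$ be the two largest coordinates of $w$, and put $c=e^{-1/(4\eta)}$. Then

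$$R(w)\ge R(w',w'')\ge c\,(w')^\alpha(w'')^{1-\alpha}\ge c\prod_jw_j^{u_j}.\qquad∎$$

Now let $s=(s_1,\dots,s_r)$ be the pattern of Lemma 3.1, with its zero entries deleted. In alternative (b) it is the empty pattern. Write $w^s=\prod_{i\le r}w_i^{s_i}$.

Suppose for the moment that its remainder $d$ is positive, so that $M=\infty$ and $L<\infty$. By (6a) we can fix a finite $\ell>L$ with $\gamma=h_\ell(s)<E$. Put $\theta=d\ell$ and

$$\beta(m)=\inf\frac{R(w_1,\dots,w_r,z,\dots,z)}{w^s\,z^d\,m^{\theta}}, \tag{19}$$

where $z$ is repeated $m$ times and the infimum is over positive $w_1,\dots,w_r,z$.

**LEMMA 3.3.** *If $d>0$, then $\liminf_{m\to\infty}\beta(m)>0$.*

PROOF. There is an $m_0$ such that $0<\beta(m)<\infty$ for each $m\ge m_0$. In alternative (a), take $m_0=\lceil1/\alpha\rceil$ and apply (18) to $u=(s_1,\dots,s_r,d/m,\dots,d/m)$. In alternative (b), take $m_0=2$ and use (17b). Put

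$$\beta_*(m)=\min\{\beta(l):m_0\le l\le m\}.$$

We shall show that $\beta(m)>\beta_*(m)$ for all large $m$. Then $\beta_*$ is eventually a positive constant, which proves the lemma.

Let $n=\lceil(\log m)^{1/2}\rceil$, and consider any procedure for $n$ trials on the $r+m$ hypotheses in (19). Let $W_1,\dots,W_r$ be the likelihoods of the first $r$ hypotheses. Let $Z_1\ge\dots\ge Z_m$ be those of the others, arranged in decreasing order. Put

$$Y=W^s\Big(\sum_jZ_j^{1/\ell}\Big)^{\theta}.$$

Before the first trial $Y=m^\theta$. While $Y>0$, each trial multiplies it by an integrand of the form (2), with $\ell$ in place of $L$. Here $Q(x)$ is the fraction of $\sum Z_j^{1/\ell}$ contributed by the hypotheses to which the experiment assigns $x$. Integrating over one observation at a time, we obtain

$$\int Y\,d\lambda^n\ge m^\theta e^{-n\gamma}. \tag{20}$$

After the $n$ trials, let $l$ be the first index maximizing $lZ_l^{1/\ell}$. Then $Z_j^{1/\ell}\le lZ_l^{1/\ell}/j$ for every $j$, so

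$$Y\le(1+\log m)^\theta\,l^\theta\,W^sZ_l^d . \tag{21}$$

By (5) and (21), the set $\{l<m_0\}$ contributes at most $(1+\log m)^\theta m_0^\theta\kappa^n$ to the integral in (20). Since $n=o(\log m)$, for all large $m$ and all procedures we have

$$\int_{\{l\ge m_0\}}Y\,d\lambda^n\ge\tfrac12m^\theta e^{-n\gamma}. \tag{22}$$

On $\{l\ge m_0\}$, keep only the $l$ largest of the last $m$ weights, and lower each of them to $zZ_l$. By (17a), (19) and (21), the value of $R$ at the weights reached after $n$ trials is at least

$$\beta(l)\,l^\theta\,w^sW^s(zZ_l)^d\ge\beta_*(m)\,w^sz^d\,(1+\log m)^{-\theta}\,Y .$$

Insert this in (17d), use (22), and take the infimum in (19). The result is

$$\beta(m)\ge\frac{e^{n(E-\gamma)}}{2(1+\log m)^\theta}\,\beta_*(m).$$

Since $\gamma<E$ and $n\ge(\log m)^{1/2}$, the factor on the right tends to infinity. ∎

**THEOREM 3.1.** *$E(\xi)\le C_M$ if $M<\infty$, and $E(\xi)\le D_{L(\xi)}$ if $M=\infty$.*

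PROOF. If not, we have (16) and the pattern $s$ chosen above.

Suppose $d=0$. Let $A$ be the infimum of $R(w)/w^s$ over positive vectors of length $r$. By (17c) and Lemma 3.2, $0<A<\infty$. The inequality $R(w)\ge Aw^s$ also holds, trivially, when a coordinate is zero. Property (17d) with $n=1$ therefore gives

$$R(w)\ge e^EAw^se^{-h(s)}\ge e^{E-E'}Aw^s .$$

Thus $A\ge e^{E-E'}A$, a contradiction.

Suppose $d>0$. In (19) take $w_i=\xi_i$ and $z=\xi_{r+m}$. By (17a) and (17c),

$$\beta(m)\le R^*\,\big(\xi_1^{s_1}\cdots\xi_r^{s_r}\big)^{-1}\,(m^\ell\xi_{r+m})^{-d}.$$

Because $\ell>L(\xi)$, the sequence $m^\ell\xi_{r+m}$ is unbounded. Hence $\liminf\beta(m)=0$, contrary to Lemma 3.3. ∎

This completes the proof of Theorem 1.1.

**4. Computation of $E(\xi)$.** For finite $L$, the number $h_L(\emptyset)$ is Gallager's function $E_0(\rho)$ at $\rho=L-1$ (see [7]). By (6c), $D_\infty$ can be computed from patterns without remainder. From (3) and (6a),

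$$D_L\le\min[E_0(L-1),\,D_\infty]. \tag{23}$$

The first term comes from a crowd alone and the second from individuals alone. We give cases of equality and a case of strict inequality.

EXAMPLES.

(a) *Slowly decreasing priors.* Let $L\le2$ and take $\alpha=\frac12$. Property (6d) applies to every pattern in question, including $(\frac12,\frac12)$. Hence $D_L=E_0(L-1)$ for every family satisfying (i). If two of the densities are mutually singular, the same holds for all finite $L$, since then $g\equiv\infty$ and we may take $\alpha\le1/L$.

(b) *Two densities.* Equality holds in (23) for every pair $p_1,p_2$. To see this, put

$$\psi(b)=-\log\int p_1^bp_2^{1-b}\,d\lambda,\qquad0\le b\le1 .$$

Let $E$ be positive and less than the right side of (23). Since $\psi$ is concave, $U=\{\psi>E\}$ is an interval. Let $b^*$ be the mass placed on $p_1$ by a distribution $Q^*$ attaining $E_0(L-1)$. Then $b^*\in U$, because $p_{Q^*,\infty}\le p_{Q^*,L}$.

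Choose $\alpha$ for which the minimum defining $D_\infty$ exceeds $E$, and let $s$ have entries at most $\alpha$. Since $h_\infty(s)>E$, its entries can be assigned, with total $b$ on $p_1$, so that $[b,b+d]$ meets $U$.

If $b^*\in[b,b+d]$, choose $Q$ with $b+dQ(1)=b^*$. The inequality of the arithmetic and geometric means, applied to $L$th roots, bounds the integrand of (2) by $p_{Q^*,L}$. Thus $h_L(s)\ge E_0(L-1)>E$.

If $b^*\notin[b,b+d]$, the endpoint nearest $b^*$ belongs to $U$. A one-point $Q$ realizes that endpoint, and again $h_L(s)>E$. Hence $D_L\ge E$, which proves the equality.

(c) *A symmetric pair.* In (b), suppose $\psi(b)=\psi(1-b)$. This holds for the binary symmetric channel and for two normal densities with a common variance. A pattern without remainder whose entries are at most $\frac13$ has a partial sum in $[\frac13,\frac23]$. So $\alpha=\frac13$ yields the value $\psi(\frac13)$. Smaller values of $\alpha$ are limited by $g(\alpha)$, and larger ones by the pattern $(\frac13,\frac13,\frac13)$. Therefore

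$$C_M=D_\infty=\psi(\tfrac13)\quad(M\ge3),\qquad D_L=\min[E_0(L-1),\psi(\tfrac13)]\quad(L<\infty). \tag{24}$$

For the binary symmetric channel, $\psi(\frac13)$ is Berlekamp's exponent [2].

(d) *Strict inequality in* (23). Let $k$ be large and let $T=\{0,1\}\times\{1,\dots,k\}$, with counting measure. There are $k+2$ densities, and the two coordinates are independent under each.

Under $p_A$ the first coordinate is 0, and under $p_B$ it is 1, except with probability $k^{-9}$. Under both, the second coordinate is uniform. Under $p_i$, $1\le i\le k$, the first coordinate is uniform, and the second takes each value other than $i$ with probability $k^{-4}$.

Take $L=4$. With $Q$ uniform on $1,\dots,k$, we have $p_{Q,4}\le\frac12(2/k)^4$ at each of the $2k$ points, so $E_0(3)\ge3\log k-\log16$. Applying (c) to $p_A,p_B$ gives $D_\infty\ge3\log k-\log2$.

Now consider the pattern with the single entry $\frac27$. If $Q(B)\le\frac12$, then $p_{Q,4}\ge k^{-4}/32$ wherever the first coordinate is 0. By the symmetry between $A$ and $B$, there are three cases for the integral in (2).

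1. $x_1=i$ and $Q(B)\le\frac12$. The point $(0,i)$ contributes at least $k^{-20/7}/32$.
2. $x_1=A$ and $Q(B)\le\frac12$. The $k$ points with first coordinate 0 contribute at least $k^{-15/7}/32$.
3. $x_1=A$ and $Q(B)>\frac12$. At the $k$ points with first coordinate 1 we have $p_A=k^{-10}$ and $p_{Q,4}\ge1/(32k)$. They contribute at least $k^{-18/7}/32$.

This pattern limits every $\alpha\ge\frac27$. All the densities lie between $k^{-10}$ and 1, so $g(\alpha)\le10\alpha\log k$, which limits every smaller $\alpha$. Consequently

$$D_4\le\tfrac{20}7\log k+\log32 ,$$

and for large $k$ this is less than both $E_0(3)$ and $D_\infty$. Patterns having both entries and a remainder therefore cannot be left out of (3).

**5. A known number of trials.** Suppose condition (iv) is relaxed so that the procedure may depend on $N$. The argument of Section 3 no longer applies, because (16) and (17d) concern one procedure that is charged at all times. We do not claim that (3) is an upper bound in that setting.

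Theorem 2.1 remains available, and its constant $K$ does not depend on $M$. For $M$ equally likely hypotheses and finite $L$, (15) gives $P_N\le KM^{L-1}e^{-NE}$. Taking $M=\lceil e^{\nu N}\rceil$, we see that the reliability function with feedback at rate $\nu>0$, for any channel satisfying (i), is at least

$$\sup_{1\le L<\infty}\,[D_L-(L-1)\nu]. \tag{25}$$

By Example (a), this is never less than Gallager's random coding exponent. For the binary symmetric channel, (24) shows that it is the sphere-packing curve continued by its tangent from Berlekamp's value at $\nu=0$, that is, the straight-line bound of [2], [12]. For the exact fixed-length exponent of a general finite channel we refer to [14].

**6. Acknowledgment.** Several devices used above are borrowed. Bounding the error by a function of the weights that contracts at each trial is the method of Section 3 of [6], and of [5] and [13] for channels with feedback. The dependence on the prior in (15) has the form of Gallager's source-channel bound ([7], Problem 5.16). Lemma 2.2(c) adapts Csiszár's projection inequality [4]. When there are no individual entries, (20) is a feedback form of the inequality used by Arikan [1].
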